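# The Equilibrium Value of Small-Budget Honey-X Deception in One-Shot and Repeated Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Honey-X deception, one player of a zero-sum matrix game knows the payoffs and announces a matrix within distance $\Delta$ of the truth. The existing theory assumes that the victim solves the announced game. We determine what deception is worth when she is Bayesian, anticipates the deceiver's strategy, and learns from his actions, though not from payoffs, over $T$ rounds. We fix the game size, any budget norm, and a piecewise continuous prior density with a tail bound, and let $\Delta\to0$. If games without a pure saddle point have positive probability, the equilibrium gain has order $\Delta\sqrt T+\Delta^2T$ uniformly in $T$, compared with $\Delta T$ against a trusting victim. We find its exact leading term when $T\Delta^2$ tends to zero, to a positive constant, and to infinity. One victim policy, independent of the prior, attains all three. For one round and the original column-sum budget, the leading term is $\Delta$ times the expected Gini impurity of the deceiver's equilibrium strategy, and we give explicit asymptotically optimal strategies for both players.

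**Index Terms:** Game Theory, Deception, Incomplete Information, Security

## I. Introduction

A deceptive defense that is widely deployed will meet opponents who know how it works. Its value therefore depends on how much of its advantage survives once the victim adapts. Gould and Vamvoudakis [1] proposed a model of Honey-X deception in which a deceiver misreports the payoff matrix of a zero-sum game, subject to a norm budget. They showed that a victim who maximizes her worst-case payoff acts exactly like one who believes the report, and they optimized the deception against this behavior. They left repeated play with belief updating for future work. Neither of their victims reasons about *why* a given report was sent. We solve the model, for small budgets and all horizons, when the victim does.

*Related Work:* Payoff manipulation and deceptive play are often studied against an opponent with a prescribed rule, such as solving the modified game [1], [2] or running a given learning algorithm [3]. Equilibria of finite Bayesian deception games can be found by linear programs (LPs) on the game tree [4]. State-dependent restrictions on messages go back to [5], and the complexity of signaling and lying in zero-sum games is studied in [6]. To our knowledge, the equilibrium value of the model in [1] was not known even for one round.

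The closest theory is that of repeated games with incomplete information. Aumann and Maschler [7] identified the value up to $O(\sqrt T)$. For special classes of games, the error term has been described through the normal distribution [8], dual games and partial differential equations [9], and transportation problems with multinomial laws [10]; see [11] for an overview. These works take the uninformed player's initial information as given. Here the deceiver chooses that information subject to a budget, the state ranges over all matrices, including degenerate ones, and the budget and horizon vary together.

We borrow the dual recursion from De Meyer [9]. Its approximation by a random walk follows [9], [12]. Lemma 3 is a version of the reduction of Blackwell approachability to online gradient descent [13], [14], and Lemma 7 uses the monotone-scheme method [15]. The passage from local to global bounds adapts local minimax arguments from statistics [16] and the blow-up method [17].

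*Contributions:* Let $W_T(\Delta)$ be the deceiver's expected total gain over honest play, in equilibrium. Under Assumptions 1 and 2 below, and for fixed game size, Theorem 2 shows that as $\Delta\to0$,

$$
W_T(\Delta)=\begin{cases}
\Delta\,\mathbb E\|(N_T-Tx)y^\top\|_*+o(\Delta\sqrt T), & T\Delta^2\to0,\\
\mathbb E\,\Psi_G(\tau)+\kappa\tau+o(1), & T\Delta^2\to\tau\in(0,\infty),\\
(\mathbb E\,q(G)+\kappa+o(1))\,T\Delta^2, & T\Delta^2\to\infty.
\end{cases}
$$

Here $(x,y)$ is the equilibrium of the true game $G$, $N_T$ is multinomial with parameters $(T,x)$, and $\|\cdot\|_*$ is dual to the budget norm. The term $\Psi_G$ comes from a viscous Hamilton–Jacobi equation. The terms $q$ and $\kappa$ measure the curvature and the convex kinks of the game value as a function of the matrix.

The asymptotically optimal victim needs no prior. Away from degenerate games, she minimizes her worst-case *regret*, whereas the robust victim of [1] maximizes her worst-case payoff. The difference matters already in one round, where trusting the report can cost an arbitrarily large multiple of the equilibrium loss.

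*Structure:* Section II describes the value function and defines the game. Section III solves it, first for one round and then for all horizons. Section IV evaluates the formulas in examples, and Section V concludes.

*Notation:* We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, where $d=mn\ge2$. It has inner product $\langle\cdot,\cdot\rangle$, Euclidean norm $|\cdot|$, closed balls $B(G,\delta)$, and $(d-1)$-dimensional Hausdorff measure $\mathcal H$. The budget norm $\|\cdot\|$ has closed unit ball $\mathcal B$, and $c_0:=\max_{D\in\mathcal B}|D|$. The norm used in [1] is $\|D\|_1=\max_j\sum_i|D_{ij}|$. For that norm, $\|ay^\top\|_*=\|a\|_\infty$ whenever $y$ lies in the probability simplex $\mathcal S_n$. The mean of a probability measure $p$ is $\bar p$. The oscillation of a function is its supremum minus its infimum. Constants $C$ never depend on $T$ or $\Delta$.

## II. Preliminaries and Problem Formulation

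### A. Zero-Sum Games

The row player (he) pays $x^\top Gy$ to the column player (she). The value $v(G)=\max_y\min_x x^\top Gy$ is 1-Lipschitz in $G$.

Consider the minors of order at least two of $\left[\begin{smallmatrix}G&\mathbf 1\\ \mathbf 1^\top&0\end{smallmatrix}\right]$ that use the last row or the last column. Each is a nonzero polynomial in $G$ and is unchanged when a constant is added to all entries of $G$. Let $\mathcal Z$ be the zero set of their product. We call $G\notin\mathcal Z$ *regular*. The following facts are essentially classical [18].

**Lemma 1.** A regular game has a unique equilibrium $(x,y)$. Its supports $I,J$ have equal size and are locally constant, and $x,y,v$ are given by rational functions depending only on $(I,J)$. Locally uniformly off $\mathcal Z$,

$$
v(G+D)=v(G)+x^\top Dy+Q_G(D)+O(|D|^3),\qquad Q_G(D):=-x^\top DG^\sharp Dy. \tag{1}
$$

Here $G^\sharp$ is the upper-left block of the inverse of $\hat G:=\left[\begin{smallmatrix}G_{IJ}&\mathbf 1\\ \mathbf 1^\top&0\end{smallmatrix}\right]$, padded with zeros to size $n\times m$. If $|I|\ge2$, then $Q_G$ takes a positive value.

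*Proof.* Every matrix game has an equilibrium in which each support is exactly the set of pure best replies [19]. If $|I|>|J|$, the relation $G_{IJ}y_J=v\mathbf 1$ makes one of the listed minors vanish. The case $|J|>|I|$ is symmetric. Hence $|I|=|J|$ and $\hat G$ is invertible.

Every column security strategy is supported in $J$ and solves $\hat G(y_J,-v)=(0,1)$, so it is unique. The same holds for $x$. The strict inequalities persist under small perturbations, so the supports are locally constant. The last column of $\hat G^{-1}$ is $(y_J,-v)$ and its last row is $(x_I^\top,-v)$. Expanding the corner entry by the Neumann series gives (1).

Finally, $G^\sharp\mathbf 1=0$ and $\mathbf 1^\top G^\sharp=0$, so $Q_G(a\mathbf 1^\top+\mathbf 1c^\top)=-c^\top G^\sharp a$. If $|I|\ge2$, then $G^\sharp\ne0$, since otherwise $\hat G^{-1}$ would have rank at most two. ∎

We also need the shape of $v$ near a typical point of $\mathcal Z$.

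**Lemma 2.** There is an algebraic set $\mathcal Y\subset\mathcal Z$ of dimension at most $d-2$ such that $\Sigma:=\mathcal Z\setminus\mathcal Y$ is a smooth hypersurface. Near each point of $\Sigma$, the restrictions of $v$ to the two sides extend to functions $v^+,v^-$ that are analytic in a full neighborhood.

*Proof.* Let $\Theta$ be the square-free part of the polynomial defining $\mathcal Z$. Write the finitely many rational formulas for $v$ in lowest terms. Let $\mathcal Y$ consist of the points of $\mathcal Z$ where $\nabla\Theta=0$, or where the numerator and denominator of some formula both vanish. Square-freeness and coprimality give $\dim\mathcal Y\le d-2$. On each side of $P\in\Sigma$, one formula applies. It is bounded near $P$ on that side, so its denominator cannot vanish at $P$. ∎

For $P\in\Sigma$, let $\nu(P)$ be the unit normal pointing to the $+$ side, and let $\ell_P^\pm$ be the affine function tangent to $v^\pm$ at $P$. Both affine functions are 1-Lipschitz. Since $v^+=v^-$ on $\Sigma$, we have $\nabla v^+-\nabla v^-=\beta\nu$ there. The smooth function $\beta$ does not depend on the labeling of the sides. Near $P$, the hypersurface deviates quadratically from its tangent plane. Hence, locally uniformly in $P\in\Sigma$,

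$$
v(G)=\tfrac12(\ell_P^++\ell_P^-)(G)+\tfrac12\beta(P)\,|\langle\nu(P),G-P\rangle|+O(|G-P|^2). \tag{2}
$$

The main term is $\max(\ell_P^+,\ell_P^-)$ if $\beta(P)\ge0$, and $\min(\ell_P^+,\ell_P^-)$ otherwise.

### B. Problem Formulation

The row player is the deceiver and the column player is the victim.

**Assumption 1 (Prior).** The matrix $G$ has a commonly known density $\rho$ with $\rho(G)\le C(1+|G|)^{-d-2}$. The density is continuous outside finitely many hyperplanes of the form $\{G_{ij}=c\}$.

This covers nondegenerate Gaussian priors and the independent uniform entries sampled in [1].

**Assumption 2 (Information).** The deceiver observes $G$, which stays fixed for $T$ rounds. In each round he announces a matrix in $G+\Delta\mathcal B$. The players then simultaneously choose a row $i_t$ and a column $j_t$. Announcements, actions, $T$, and $\Delta$ are public. The victim does not observe the payments during play.

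As in [1], performance is measured by the *improvement* over honest play, here $Tv(G)-\sum_tG_{i_tj_t}$. The deceiver maximizes its expectation and the victim minimizes it.

A *response* $\mathbf y$ specifies a mixed action $y_t=y_t(i_1,\dots,i_{t-1})\in\mathcal S_n$ for each round. Its *regret* in the game $G$ is

$$
R(\mathbf y,G):=\max_{i_1,\dots,i_T}\sum_{t=1}^T\big[v(G)-e_{i_t}^\top Gy_t\big]\ \ge 0 .
$$

This function is continuous, and it is convex in $\mathbf y$. A *policy* $\sigma$ is a Borel map from the first announcement $A$ to a response. In the game $G$ it concedes at most

$$
w_\sigma(G):=\sup_{A\in G+\Delta\mathcal B}R(\sigma(A),G).
$$

The function $w_\sigma$ is universally measurable by the projection theorem.

**Proposition 1.** Under Assumptions 1 and 2, the game has the value

$$
W_T(\Delta)=\inf_\sigma\int w_\sigma\,\rho\,dG .
$$

The deceiver has an optimal strategy that never changes the announcement.

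*Proof.* A policy $\sigma$ concedes at most $\int w_\sigma\rho$ against any strategy.

Conversely, consider the laws $\pi$ of $(G,D,i_1,\dots,i_T)$ with $G\sim\rho$ and $D\in\mathcal B$. Each describes a strategy that always announces $G+\Delta D$. They form a convex, weakly compact set. For continuous policies $\sigma$, the expected improvement is affine and continuous in each of $\pi$ and $\sigma$, since $\mathbb E|G|<\infty$. Sion's minimax theorem [20] therefore allows us to exchange $\max_\pi$ and $\inf_\sigma$. For fixed continuous $\sigma$, the maximum over $\pi$ is $\int w_\sigma\rho$, by measurable selection. Thus some $\pi$ earns at least $\inf_\sigma\int w_\sigma\rho$ against every continuous policy.

This $\pi$ ignores the victim's actions. Against it, any victim strategy has the same payoff as a Borel policy, obtained by averaging out her past actions. That policy is an $L^1(\pi)$ limit of continuous ones, so the guarantee extends to it. ∎

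**Remark 1.** The deceiver earns $W_T(\Delta)$ even against a victim who knows his strategy and best responds to her posterior in every round. No behavioral assumption on the victim remains.

## III. Equilibrium Strategy Derivation

Section III-A treats the one-round setting of [1] directly. Section III-B constructs a victim policy for every horizon and norm. Section III-C finds what the deceiver can force after a single regular announcement, and Section III-D combines these results. Assumptions 1 and 2 hold throughout.

### A. One-Round Derivation

**Theorem 1.** Let $T=1$ and $\|\cdot\|=\|\cdot\|_1$. As $\Delta\to0$,

$$
W_1(\Delta)=\Delta\,\mathbb E\Big[1-\sum_ix_i(G)^2\Big]+o(\Delta).
$$

The victim attains this by playing a security strategy of $A+\Delta\,x(A)\mathbf 1^\top$, where $x(A)$ is a row security strategy of the announcement. A trusting victim, who plays a security strategy of $A$, concedes

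$$
\Delta\,\mathbb E\Big[1-\min_{i\in I}x_i(G)\Big]+o(\Delta).
$$

*Proof.* Let $A=G+\Delta D$ with $D\in\mathcal B$. Let $\eta$ be a security strategy of $A+\Delta b\mathbf 1^\top$, where $b=0$ or $b=x(A)$. This matrix is entrywise within $2\Delta$ of $G$, so the regret is at most $4\Delta$.

Fix a regular $G$. For small $\Delta$, Lemma 1 gives $\eta=y+O(\Delta)$, so every best reply to $\eta$ lies in $I$. The rows in $I$ are equalized in the perturbed game. By (1), uniformly in $D$,

$$
v(G)-(G\eta)_i=\Delta(e_i-x)^\top(Dy+b)+O(\Delta^2),\qquad i\in I .
$$

The maximum of $(e_i-x)^\top Dy$ over $\mathcal B$ is $\|e_i-x\|_\infty=1-x_i$. For $b=0$, the best row therefore gives the coefficient $1-\min_{i\in I}x_i$. For $b=x(A)=x+O(\Delta)$, every row in $I$ gives $1-|x|^2$. Dominated convergence yields what each victim concedes.

For the deceiver, put $U_i:=\Delta e_i\mathbf 1^\top$, which has norm $\Delta$. Define

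$$
\rho_-(A):=\min_i\rho(A-U_i),\qquad \pi_i(G):=x_i(G+U_i)\,\frac{\rho_-(G+U_i)}{\rho(G)} .
$$

The map $t\mapsto v(G+tU_i)$ is a minimum of affine functions, so it is concave. Its derivative at regular games is $\Delta x_i$. Hence, almost surely, $\pi_i(G)\le x_i(G+U_i)\le x_i(G)$, and $\sum_i\pi_i(G)\le1$.

With probability $\pi_i(G)$, the deceiver announces $G+U_i$ and plays row $i$. With the remaining probability, he tells the truth and plays $x(G)$, which has nonnegative improvement. Change variables to $A=G+U_i$. Against any victim $\eta(\cdot)$, he earns at least

$$
\begin{aligned}
&\int\rho_-(A)\sum_ix_i(A)\big[v(A-U_i)-(A\eta(A))_i+\Delta\big]\,dA\\
&\qquad\ge\int\rho_-(A)\sum_ix_i(A)\big[v(A-U_i)-v(A)+\Delta\big]\,dA .
\end{aligned}
$$

The last bracket is nonnegative and equals $\Delta(1-x_i(A))+O(\Delta^2)$ at regular $A$. Since $\rho_-\to\rho$ almost everywhere, Fatou's lemma gives the matching lower bound. ∎

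**Remark 2.** The deceiver overstates his losses in the row he is about to play. The victim answers by giving extra protection against the rows he plays rarely, which takes two LPs. This is consistent with [1, Theorem 1], which optimizes her worst-case payoff separately for each announcement. That criterion does not use the fact that the deceiver cannot choose the true game.

### B. Victim Strategy Derivation

After the announcement $A$, the true game lies in $K(A):=A+\Delta\mathcal B$. The victim's minimax regret is

$$
M(A):=\min_{\mathbf y}\max_{G\in K(A)}R(\mathbf y,G).
$$

**Lemma 3.** For every concave 1-Lipschitz function $\ell:\mathbb R^d\to\mathbb R$, there is a response such that, for all $G\in K(A)$,

$$
R(\mathbf y,G)\le T\Big[(v-\ell)(G)-\min_{K(A)}(v-\ell)\Big]+2c_0\Delta\sqrt T .
$$

In particular, $M(A)\le T\operatorname{osc}_{K(A)}(v-\ell)+2c_0\Delta\sqrt T$.

*Proof.* Shift $\ell$ so that the minimum is zero, and set $H_1=A$. In round $t$, play a security strategy $y_t$ of $H_t\in K(A)$. The function $f_t(H):=e_{i_t}^\top Hy_t-\ell(H)$ is convex and 2-Lipschitz, and $f_t(H_t)\ge0$.

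Let $g_t$ be a subgradient of $f_t$ at $H_t$. Let $H_{t+1}$ be the Euclidean projection of $H_t-\gamma g_t$ onto $K(A)$. Then

$$
-f_t(G)\le\langle g_t,H_t-G\rangle\le\frac{|H_t-G|^2-|H_{t+1}-G|^2}{2\gamma}+2\gamma .
$$

Sum over $t$ and take $\gamma=c_0\Delta/(2\sqrt T)$. ∎

The following policy $\sigma^\star$ makes no use of $\rho$. Ties are broken by Borel selections, and we write $w^\star:=w_{\sigma^\star}$.

> **Algorithm 1** Prior-Free Counter-Deception
>
> **Input:** announcement $A$, budget $\Delta$, horizon $T$.
>
> 1. If $K(A)\cap\mathcal Z=\emptyset$, return a response attaining $M(A)$.
> 2. Otherwise, let $P$ be a point of $\mathcal Z$ nearest to $A$.
> 3. If $P\in\mathcal Y$, set $\ell\gets0$.
> 4. If $P\in\Sigma$ and $\beta(P)\le0$, set $\ell\gets\min(\ell_P^+,\ell_P^-)$.
> 5. If $P\in\Sigma$ and $\beta(P)>0$, let $\ell$ be whichever of $\ell_P^\pm$ is larger at $A$.
> 6. Return the response of Lemma 3 for $\ell$.

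The Hessian of $v$ can be unbounded near $\mathcal Y$, so we need an estimate that does not involve it. We use [21, Theorem 1.1]: for a nonzero polynomial of degree at most $k$ on $\mathbb R^d$, the fraction of any ball of radius $\delta$ lying within distance $\varepsilon$ of its zero set is at most

$$
16dk\,\frac{\varepsilon}{\delta}\Big(1+(4k+1)\frac{\varepsilon}{\delta}\Big)^{d-1}. \tag{3}
$$

**Lemma 4.** For every center $H$ and every $\delta\in[\Delta,1]$,

$$
\int_{B(H,\delta)}w^\star\,dG\le C\,(\Delta\sqrt T+T\Delta^2)\,\delta^{d-1},
$$

where $C$ depends only on $m$, $n$, and the norm.

*Proof.* Put $\varepsilon=2c_0\Delta$. Any $K(A)$ containing $G$ lies in $B(G,\varepsilon)$. Lemma 3 gives $w^\star\le C(T\Delta+\Delta\sqrt T)$ everywhere. By (3), the points of $B(H,\delta)$ within $\varepsilon$ of $\mathcal Z$ have volume at most $C\Delta\delta^{d-1}$. Their contribution satisfies the claimed bound.

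At every other $G$, all possible announcements lead to step 1. Apply Lemma 3 with $\ell$ tangent to $v$ at $A$. This gives

$$
w^\star(G)\le CT\Delta\sum_{a=1}^d\operatorname{osc}_{B(G,\varepsilon)}\partial_av+2c_0\Delta\sqrt T .
$$

By (1), $\partial_av\in[0,1]$. Its oscillation on the ball is the length of the set of levels $c\in[0,1]$ that it attains there.

For all but finitely many $c$, the regular games with $\partial_av=c$ lie in the zero set of a nonzero polynomial of bounded degree. Indeed, take the product of the numerators of $\partial_av-c$ over the rational formulas for $v$. By (3), the centers $G\in B(H,\delta)$ whose ball attains $c$ have volume at most $C\Delta\delta^{d-1}$. Integrating over $c$ completes the proof. ∎

**Remark 3.** The same proof applies to the simpler policy that always uses Lemma 3 with $\ell(H)=x^\top Hy$, where $(x,y)$ is an equilibrium of $A$. It concedes $O(\Delta\sqrt T+T\Delta^2)$ using one LP and one projection per round. The additional steps in Algorithm 1 serve to obtain the exact constants.

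### C. Deceiver Strategy Derivation

One option for the deceiver is to make his actions reveal nothing beyond the announcement.

**Lemma 5.** For every response $\mathbf y$ and every compactly supported probability measure $p$ on games,

$$
\int R(\mathbf y,G)\,p(dG)\ge T\Big[\int v\,dp-v(\bar p)\Big].
$$

*Proof.* Bound the maximum in $R$ from below by the average over rows drawn independently from a row security strategy of $\bar p$. Averaged over $G$, each round then pays the victim at most $v(\bar p)$. ∎

He can do better by correlating his actions with the lie. To quantify this, fix a regular announcement $A$ with equilibrium $(x,y)$. Define

$$
\xi_i:=(e_i-x)y^\top,\qquad S_T(A):=\sum_{t=1}^T\xi_{i_t}=(N_T-Tx)y^\top,
$$

where the $i_t$ are independent with law $x$, and $N_T$ counts their outcomes. For continuous $F:\mathbb R^d\to\mathbb R$, let

$$
\mathcal LF(Z):=\min_{\eta\in\mathcal S_n}\max_i\Big[v(A)-(A\eta)_i+F\big(Z+\Delta(e_i\eta^\top-xy^\top)\big)\Big].
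$$

The operator $\mathcal L$ is monotone and commutes with adding constants. It preserves Lipschitz bounds. It also preserves convexity, because the argument of $F$ is affine in $(Z,\eta)$.

For a compact set $\mathcal E\subset\mathcal B$ and a continuous $h:\mathcal E\to\mathbb R$, put

$$
F^h(Z):=\max_{D\in\mathcal E}\Big\{\langle Z,D\rangle+T\big[v(A-\Delta D)-v(A)+\Delta x^\top Dy\big]-h(D)\Big\}.
$$

This function is convex and $c_0$-Lipschitz. By (1), the square bracket is $\Delta^2Q_A(D)+O(\Delta^3)$. Along any play, with $Z_T:=\Delta\sum_t(e_{i_t}y_t^\top-xy^\top)$,

$$
\max_{D\in\mathcal E}\Big\{\sum_t\big[v(A-\Delta D)-e_{i_t}^\top(A-\Delta D)y_t\big]-h(D)\Big\}=\sum_t\big[v(A)-(Ay_t)_{i_t}\big]+F^h(Z_T).
$$

Backward induction therefore gives

$$
\min_{\mathbf y}\max_{D\in\mathcal E}\big[R(\mathbf y,A-\Delta D)-h(D)\big]=\mathcal L^TF^h(0), \tag{4}
$$

where $\mathcal L^T$ is the $T$-fold iterate. The next two lemmas analyze this iteration.

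**Lemma 6.** Let $A$ range over a compact set of regular games, and let $F$ be convex and $c_0$-Lipschitz. For small $\Delta$ and all $j$ and $Z$,

$$
\big|\mathcal L^jF(Z)-\mathbb E\,F(Z+\Delta S_j(A))\big|\le Cj\Delta^2 .
$$

*Proof.* First let $j=1$. Normalize $F(Z)=0$, and put $b_i:=F(Z+\Delta\xi_i)=O(\Delta)$. We must show that $\mathcal LF(Z)=x^\top b+O(\Delta^2)$. Note that $e_i\eta^\top-xy^\top=\xi_i+e_i(\eta-y)^\top$.

For the upper bound, let $\eta$ be the security strategy of $A-b\mathbf 1^\top$. Then $\eta=y+O(\Delta)$, so by (1),

$$
\mathcal LF(Z)\le v(A)-v(A-b\mathbf 1^\top)+O(\Delta^2)=x^\top b+O(\Delta^2).
$$

For the lower bound, convexity provides vectors $g_i$ with $|g_i|\le c_0$ and

$$
F\big(Z+\Delta\xi_i+\Delta e_i(\eta-y)^\top\big)\ge b_i+\Delta g_i^\top(\eta-y).
$$

On the simplex, the right side equals $(X\eta)_i$ for a matrix $X=O(\Delta)$ with $Xy=b$. Hence

$$
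\mathcal LF(Z)\ge v(A)-v(A-X)=x^\top b+O(\Delta^2).
$$

The general case follows by induction, because the iterates remain convex and $c_0$-Lipschitz, and averaging does not increase uniform errors. ∎

When $T\Delta^2$ has order one, these errors accumulate. For regular $G$, with $x$ and $\xi_i$ evaluated at $G$, they lead to the equation

$$
\partial_tu=\frac12\sum_ix_i\,\nabla^2u[\xi_i,\xi_i]-Q_G(\nabla u),\qquad t>0,\ Z\in\mathbb R^d. \tag{5}
$$

We use the comparison principle of [22]. Suppose the right side of such an equation is a continuous function of $(\nabla u,\nabla^2u)$ that is nondecreasing in $\nabla^2u$. Then there is at most one uniformly continuous viscosity solution with given initial data.

**Lemma 7.** Let $A_k\to G\notin\mathcal Z$, $\Delta_k\to0$, and $T_k\Delta_k^2\to\tau\in(0,\infty)$. Let $\mathcal L_k$ be the corresponding operators. Suppose that convex $c_0$-Lipschitz functions $F_k$ converge locally uniformly to $F$. Then (5) has a unique uniformly continuous viscosity solution with $u(0,\cdot)=F$, and

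$$
\mathcal L_k^{T_k}F_k(0)\to u(\tau,0).
$$

Within this class of initial data, $u(\tau,0)$ is continuous under locally uniform convergence.

*Proof.* We drop the index from $A$, $\Delta$, and $\mathcal L$. Put $u_k(t,\cdot):=\mathcal L^{\lfloor t/\Delta^2\rfloor}F_k$. These functions are $c_0$-Lipschitz in $Z$. By Lemma 6, $j$ steps change them by at most $C(\Delta\sqrt j+j\Delta^2)$. Thus every subsequence has a further subsequence converging locally uniformly to a uniformly continuous $u$ with $u(0,\cdot)=F$.

Let $\varphi$ be smooth. Put $X=\nabla\varphi(Z)$, $\zeta_i=e_i\eta^\top-xy^\top$, and $c_i(\eta)=\frac12\nabla^2\varphi(Z)[\zeta_i,\zeta_i]$, where $(x,y)$ is the equilibrium of $A$. Up to $O(\Delta^3)$, the difference $\mathcal L\varphi(Z)-\varphi(Z)$ equals

$$
\min_\eta\max_i\Big[v(A)-\Delta x^\top Xy-((A-\Delta X)\eta)_i+\Delta^2c_i(\eta)\Big].
$$

Replace $c(\eta)$ by the fixed vector $c(y)$. Both before and after this replacement, every minimizer is an $O(\Delta)$-optimal strategy of $A$. Such strategies converge to the unique security strategy of $G$, and so does $y$. The replacement therefore changes the minimum by $o(\Delta^2)$. The new minimum is

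$$
v(A)-\Delta x^\top Xy-v\big(A-\Delta X-\Delta^2c(y)\mathbf 1^\top\big).
$$

By (1), uniformly for bounded $Z$,

$$
\frac{\mathcal L\varphi-\varphi}{\Delta^2}\ \longrightarrow\ \frac12\sum_ix_i\nabla^2\varphi[\xi_i,\xi_i]-Q_G(\nabla\varphi), \tag{6}
$$

with the coefficients evaluated at $G$. The convergence is uniform over test functions with a common local $C^3$ bound.

Suppose that $\phi$ is smooth and $u-\phi$ has a strict local maximum at $(t,Z)$ with $t>0$. On the time grid, $u_k-\phi$ has maximizers $(t_k,Z_k)\to(t,Z)$ over a fixed neighborhood. The operator $\mathcal L$ only evaluates functions within distance $2\Delta$. Monotonicity and commutation with constants thus give

$$
\phi(t_k,Z_k)\le\mathcal L[\phi(t_k-\Delta^2,\cdot)](Z_k).
$$

By (6), $u$ is a subsolution. The supersolution argument is symmetric, and uniqueness gives convergence of the whole sequence. Since the limit holds for every sequence $F_k\to F$, a diagonal argument gives continuity in $F$. ∎

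Define $\Psi_G(\tau):=u(\tau,0)$ for the solution of (5) with

$$
u(0,Z)=\max_{D\in\mathcal B}\big[\langle Z,D\rangle+\tau Q_G(D)\big]. \tag{7}
$$

Also define, with $p$ ranging over probability measures on $\mathcal B$,

$$
q(G):=\max_p\Big[\int Q_G\,dp-Q_G(\bar p)\Big].
$$

Call a sequence $(\Delta_k,T_k)$ *admissible* if $\Delta_k\to0$, $T_k\Delta_k^2\to\tau\in[0,\infty]$, and $T_k$ is constant or tends to infinity. Every sequence with $\Delta_k\to0$ has an admissible subsequence. We suppress the index on $\Delta$ and $T$, and define a scale $s$ and a coefficient $r$ as follows.

| Regime | $s$ | $r(G)$ |
|---|---|---|
| $\tau=0$ | $\Delta\sqrt T$ | $\lim_k\mathbb E\lVert S_T(G)\rVert_*/\sqrt T$ |
| $0<\tau<\infty$ | $T\Delta^2$ | $\Psi_G(\tau)/\tau$ |
| $\tau=\infty$ | $T\Delta^2$ | $q(G)$ |

When $T\to\infty$, the first limit exists by the central limit theorem and boundedness of second moments. In every regime, $\Delta\sqrt T+T\Delta^2=O(s)$.

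**Lemma 8.** Fix an admissible sequence, a regular $G$, and $\varepsilon>0$.

(a) For every sequence $A_k\to G$, we have $\limsup M(A_k)/s\le r(G)$.

(b) There are probability measures $p_k$ on $\mathcal B$ such that, for every sequence $A_k\to G$ and all responses $\mathbf y_k$,

$$
\liminf\frac1s\int R(\mathbf y_k,A_k-\Delta D)\,p_k(dD)\ge r(G)-\varepsilon .
$$

Consequently, $r$ is continuous and $M/s\to r$ locally uniformly off $\mathcal Z$.

*Proof.* Write $h_k(D):=R(\mathbf y_k,A_k-\Delta D)\ge0$. For $h=h_k$, the left side of (4) is at most zero. For $h=0$ and $\mathcal E=\mathcal B$, it equals $M(A_k)$.

*Case $\tau=0$.* Take $\mathcal E=\mathcal B$. By Lemma 6, the right side of (4) is

$$
\mathbb E\max_{D\in\mathcal B}\big[\Delta\langle S_T(A_k),D\rangle-h(D)\big]+O(T\Delta^2),
$$

uniformly in $h$. Couple the rows defining $S_T(A_k)$ and $S_T(G)$ maximally, independently across rounds. The difference of the two sums has independent centered terms with second moment $o(1)$. Hence $\mathbb E|S_T(A_k)-S_T(G)|=o(\sqrt T)$, and taking $h=0$ proves (a).

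Let $D^*$ maximize $\langle S_T(G),D\rangle$ over $\mathcal B$, and let $p_k$ be its law. Taking $h=h_k$ gives

$$
\mathbb E\,h_k(D^*)\ge\Delta\,\mathbb E\|S_T(G)\|_*-o(s),
$$

which proves (b).

*Case $0<\tau<\infty$.* For $\mathcal E=\mathcal B$, the functions $F^0$ converge uniformly to (7). Lemma 7 proves (a).

Now let $\mathcal E$ be finite. For $h\in\mathbb R^{\mathcal E}$, let $\Lambda(h)$ be the limit of (4). By Lemma 7, it does not depend on the sequence $A_k\to G$, and it is unchanged if $h$ is replaced by a sequence converging to $h$. Given $\alpha\in(0,1)$, continuity in the initial data lets us choose $\mathcal E$ so dense that $\Lambda(0)\ge\Psi_G(\tau)-\alpha$.

The left side of (4) is convex and nonincreasing in $h$, and it decreases by $c$ when the constant $c$ is added to $h$. The limit $\Lambda$ inherits these properties. Any subgradient of $\Lambda$ at zero is therefore $-p$ for a probability vector $p$, and

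$$
\Lambda(h)\ge\Lambda(0)-\int h\,dp .
$$

Let $p_k$ be $(1-\alpha)p$ plus $\alpha$ times the uniform law on $\mathcal E$. Pass to a subsequence realizing the lower limit in (b), which we may assume is finite. The vectors $h_k\ge0$ are then bounded on $\mathcal E$, so we may assume $h_k\to h$. Then $\Lambda(h)\le0$, and

$$
\lim\int h_k\,dp_k\ge(1-\alpha)\int h\,dp\ge(1-\alpha)(\Psi_G(\tau)-\alpha).
$$

Taking $\alpha$ small proves (b).

*Case $\tau=\infty$.* Let $\Gamma:=\max_p[\int v\,dp-v(\bar p)]$, over probability measures on $K(A_k)$. By (1), $\Gamma=\Delta^2(q(G)+o(1))$. Over the same measures, define

$$
\ell(H):=\max_p\Big[\int v\,dp-|H-\bar p|\Big].
$$

The expression is jointly concave in $(p,H)$, so $\ell$ is concave. It is also 1-Lipschitz. Point masses give $\ell\ge v$ on $K(A_k)$, and the Lipschitz bound on $v$ gives $\ell\le v+\Gamma$. Lemma 3 now yields $M(A_k)\le T\Gamma+2c_0\Delta\sqrt T$, proving (a). For (b), let $p_k$ attain $q(G)$, and apply Lemma 5 and (1).

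Together, (a) and (b) give $M(A_k)/s\to r(G)$ whenever $A_k\to G$. This implies the last assertion. ∎

**Remark 4.** The measure $p_k$ does not depend on $A_k$. This will let us average the lower bound over announcements. For short horizons it has a simple description: draw the entire action sequence from the honest equilibrium strategy, then choose the lie that is most profitable for that sequence.

### D. Equilibrium Value Derivation

Games within $O(\Delta)$ of $\mathcal Z$ have probability $O(\Delta)$, and they can cost the victim order $\Delta$ in every round. They therefore contribute at order $T\Delta^2$. With $\beta_+:=\max(\beta,0)$, their coefficient is

$$
\kappa:=\int_\Sigma\rho\,\beta_+\,\|\nu\|_*^2\,d\mathcal H .
$$

**Theorem 2.** Fix $m$, $n$, the budget norm, and the prior, and let Assumptions 1 and 2 hold. Let $\Delta\to0$, with $T=T(\Delta)\ge1$.

(i) If $T\Delta^2\to0$, then $W_T(\Delta)=\Delta\,\mathbb E\|(N_T-Tx)y^\top\|_*+o(\Delta\sqrt T)$.

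(ii) If $T\Delta^2\to\tau\in(0,\infty)$, then $W_T(\Delta)\to\mathbb E\,\Psi_G(\tau)+\kappa\tau$.

(iii) If $T\Delta^2\to\infty$, then $W_T(\Delta)=(\mathbb E\,q(G)+\kappa+o(1))\,T\Delta^2$.

All these constants are finite. In each case, the same expansion holds for $\int w^\star\rho$, the guarantee of Algorithm 1.

*Proof.* It suffices to argue along an admissible sequence, and we may pass to further subsequences. Let $\theta:=\lim T\Delta^2/s$, which is $0$ if $\tau=0$ and $1$ otherwise. Define the measure

$$
\lambda:=r\,dG+\theta\,\beta_+\|\nu\|_*^2\,\mathcal H|_\Sigma .
$$

We will show that

$$
\limsup\frac1s\int w^\star\rho\ \le\ \int\rho\,d\lambda\ \le\ \liminf\frac{W_T(\Delta)}s . \tag{8}
$$

The left side is finite by Lemma 4 and the tail bound on $\rho$. Since $W_T(\Delta)\le\int w^\star\rho$, (8) proves the theorem. In case (i) we also use dominated convergence, as $\mathbb E\|S_T(G)\|_*\le C\sqrt T$ for every regular $G$.

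The set $\mathcal Z$ is invariant under adding a constant to all entries. It therefore meets each hyperplane $\{G_{ij}=c\}$ in dimension at most $d-2$. Thus the hyperplanes in Assumption 1 are $\lambda$-null.

*Step 1: Upper bound away from $\Sigma$.* By Lemma 4, we may assume that the measures $s^{-1}w^\star dG$ converge vaguely to a measure $\mu$. This limit gives mass at most $C\delta^{d-1}$ to small balls of radius $\delta$. Since $\mathcal H(\mathcal Y)=0$, it follows that $\mu(\mathcal Y)=0$.

On a compact set of regular games, Algorithm 1 eventually uses only step 1. Then $w^\star(G)\le\sup_{A\in K(G)}M(A)$, and Lemma 8 gives $\mu\le r\,dG$ off $\mathcal Z$.

*Step 2: Upper bound on $\Sigma$.* Near a point of $\Sigma$, write $G=P+z\nu(P)$ with $P\in\Sigma$. We claim that, for small $\Delta$,

$$
w^\star(G)\le T\beta_+(P)\,|z|\,\mathbb 1\{|z|\le\Delta\|\nu(P)\|_*+C\Delta^2\}+Cs. \tag{9}
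$$

Consider an announcement $A\in K(G)$. If $K(A)$ misses $\mathcal Z$, then $v$ equals one of $v^\pm$ throughout $K(A)$. Their Hessians are locally bounded, so Lemma 3 gives $M(A)\le Cs$.

Otherwise, the point $P'$ selected in step 2 of Algorithm 1 lies in $\Sigma$, and $G,A,P,P'$ are within $O(\Delta)$ of each other. If $\beta(P')\le0$, then (2) gives $v-\ell=O(\Delta^2)$ on $K(A)$. The regret is again at most $Cs$.

If $\beta(P')>0$, put $\zeta(H):=\langle\nu(P'),H-P'\rangle$. By (2), $v-\ell\ge-C\Delta^2$ on $K(A)$, and

$$
(v-\ell)(G)\le\beta(P')\,|\zeta(G)|\,\mathbb 1\{\zeta(G)\zeta(A)\le0\}+C\Delta^2 .
$$

When the indicator is nonzero,

$$
|\zeta(G)|\le|\zeta(G)-\zeta(A)|\le\Delta\|\nu(P')\|_* .
$$

Moreover, $\zeta(G)=z+O(\Delta^2)$, and $\beta$ and $\nu$ change by $O(\Delta)$ between $P'$ and $P$. Lemma 3 now gives (9).

Integrate (9) over $P$ in a small relatively open set $O\subset\Sigma$ and over $|z|<\delta$. The Jacobian is $1+O(|z|)$, so

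$$
\mu(O)\le\theta\int_O\beta_+\|\nu\|_*^2\,d\mathcal H+C\delta .
$$

Letting $\delta\to0$ shows that $\mu\le\lambda$ on $\Sigma$, and hence everywhere. In particular, $\rho$ is continuous $\mu$-almost everywhere. Lemma 4 and Assumption 1 control the tails, so $s^{-1}\int w^\star\rho\to\int\rho\,d\mu$. This proves the first inequality in (8).

*Step 3: Lower bound at regular games.* Choose policies $\sigma_k$ whose functions $w_k:=w_{\sigma_k}$ satisfy $\int w_k\rho\le W_T(\Delta)+o(s)$. Let $\Omega$ be the open set of points outside the exceptional hyperplanes where $\rho>0$. The measures $s^{-1}w_k\,dG$ have locally bounded mass in $\Omega$. We may assume that they converge vaguely there to a measure $\tilde\mu$. Then

$$
\liminf W_T(\Delta)/s\ge\int_\Omega\rho\,d\tilde\mu,
$$

so it remains to show that $\tilde\mu\ge\lambda$ on $\Omega$.

Fix a regular $G\in\Omega$ and $\varepsilon>0$. By definition, $w_k(A-\Delta D)\ge R(\sigma_k(A),A-\Delta D)$. For all large $k$ and all $A$ in a fixed neighborhood of $G$, we therefore have

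$$
\int w_k(A-\Delta D)\,p_k(dD)\ge(r(G)-2\varepsilon)\,s .
$$

Indeed, otherwise a sequence of violations with $A_k\to G$ would contradict Lemma 8(b).

Integrate over $A\in B(G,\delta)$ for small $\delta$. Each translate of this ball by $-\Delta D$ lies in $B(G,\delta+c_0\Delta)$. In the limit,

$$
\tilde\mu(B(G,\delta))\ge(r(G)-2\varepsilon)\operatorname{vol}B(G,\delta).
$$

Differentiation of measures gives $\tilde\mu\ge r\,dG$ on $\Omega\setminus\mathcal Z$.

*Step 4: Lower bound on $\Sigma$.* Fix $P_0\in\Sigma\cap\Omega$ with $\beta(P_0)>0$. Choose $D_0\in\mathcal B$ with $\langle\nu(P_0),D_0\rangle=\|\nu(P_0)\|_*$. Near $P_0$, the map $(P,z)\mapsto P+zD_0$ is a coordinate system with Jacobian $a(P):=\langle\nu(P),D_0\rangle>0$.

For $|z|\le\Delta$, both games $P+(z\pm\Delta)D_0$ admit the announcement $P+zD_0$. Apply Lemma 5 to the uniform law on these two games, and use (2). This gives

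$$
w_k(P+(z+\Delta)D_0)+w_k(P+(z-\Delta)D_0)\ge T\beta(P)a(P)(\Delta-|z|)-CT\Delta^2 .
$$

As $z$ ranges over $[-\Delta,\Delta]$, the two coordinates $z\pm\Delta$ cover $[-2\Delta,2\Delta]$ once. Integrate over $z$ and over $P$ in a compact set $L\subset\Sigma$ near $P_0$. The region covered shrinks to $L$, so

$$
\tilde\mu(L)\ge\theta\int_L\beta\,a^2\,d\mathcal H .
$$

Both $a(P)$ and $\|\nu(P)\|_*$ are continuous, and they agree at $P_0$. Hence, for every $\varepsilon>0$, we have $\tilde\mu\ge(1-\varepsilon)\lambda$ on a neighborhood of $P_0$ in $\Sigma$. A countable covering gives $\tilde\mu\ge\lambda$ on $\Sigma\cap\Omega$. This proves the second inequality in (8). ∎

**Corollary 1.** In the setting of Theorem 2, suppose that $G$ has no pure saddle point with positive probability. Then there are $c,C,\Delta_0>0$ such that, for all $T\ge1$ and $0<\Delta\le\Delta_0$,

$$
c\,(\Delta\sqrt T+T\Delta^2)\le W_T(\Delta)\le C\,(\Delta\sqrt T+T\Delta^2).
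$$

Moreover, Algorithm 1 concedes at most $(1+o(1))W_T(\Delta)$ as $\Delta\to0$, uniformly in $T$.

*Proof.* If either claim failed, it would fail along an admissible sequence. By (8), it suffices to show that $r(G)>0$ whenever $|I|\ge2$.

For $\tau=0$, the increments of $S_T(G)$ are centered with nonzero covariance. This gives $r(G)>0$ both for constant $T$ and in the Gaussian limit. For $\tau>0$, Lemma 5 and (1) give $r(G)\ge q(G)$. Symmetric two-point laws give $q(G)\ge\max_{\mathcal B}Q_G$, which is positive by Lemma 1. ∎

**Remark 5.** A victim who trusts every announcement concedes $T$ times her one-round loss. Under the hypothesis of Corollary 1, Theorem 1 and equivalence of norms show that this has order $T\Delta$. The trusting model therefore overstates the value of deception by a factor of order $\min(\sqrt T,1/\Delta)$. Even so, a fully rational victim loses order $\Delta^2$ per round, however long she watches the deceiver's actions.

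## IV. Examples

All three examples use the norm $\|\cdot\|_1$ of [1]. For this norm, the leading term in Theorem 2(i) is $\Delta\,\mathbb E\|N_T-Tx\|_\infty$. At $T=1$ it equals $\Delta\,\mathbb E\sum_ix_i(1-x_i)$, in agreement with Theorem 1.

First, take $G_0=\operatorname{diag}(\varepsilon,1-\varepsilon)$ with $0<\varepsilon<1/2$. This game is regular, and $x=(1-\varepsilon,\varepsilon)$. The one-round coefficient is $1-\varepsilon$ for the trusting victim and $2\varepsilon(1-\varepsilon)$ in equilibrium. For priors concentrated near $G_0$, their ratio approaches $1/(2\varepsilon)$. Trusting the announcement is therefore not within any universal constant factor of optimal.

Second, let $G$ be $2\times2$ with independent uniform entries. With probability $1/3$, its two largest entries lie on a diagonal and the equilibrium is mixed. Let $b$ be the gap between the two middle entries divided by the range of all four. It has density $2(1-b)$ on $[0,1]$. Put $\chi=(1-b)/(1+b)$, so that

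$$
\mathbb E\chi=8\ln2-5,\qquad\mathbb E\chi^2=17-24\ln2 .
$$

If the largest and smallest entries share a row, then $|x_1-x_2|=\chi$. Otherwise $|x_1-x_2|=U\chi$, with $U$ independent and uniform on $[0,1]$. The two cases are equally likely. Theorem 1 gives

$$
W_1(\Delta)\sim\Big(\frac83\ln2-\frac{31}{18}\Big)\Delta\approx0.126\,\Delta .
$$

The trusting victim concedes $(\ln2-\frac{11}{24})\Delta\approx0.235\,\Delta$ to first order. Solving one additional LP removes about 46% of her loss.

Finally, let $m=1$, so that the victim simply selects one of $n\ge2$ targets whose values are independent and uniform on $[0,1]$. Then $S_T$, $q$, and $\Psi_G$ vanish, and only the kink term remains. On the set where targets $j$ and $l$ tie for the maximum, $\beta=\|\nu\|_*=\sqrt2$. This set has area $\sqrt2/(n-1)$ inside the unit cube. Summing over pairs gives $\kappa=2n$, so $W_T(\Delta)\sim2nT\Delta^2$ in regimes (ii) and (iii). Here the leading gain from deception comes entirely from near ties between the best two targets.

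## V. Conclusion

We determined the small-budget equilibrium value of Honey-X deception against a victim who anticipates the deceiver and updates her beliefs from his actions. When mixed equilibria have positive probability, the value grows like $\Delta\sqrt T$ until about $\Delta^{-2}$ rounds, and like $\Delta^2T$ afterward. A victim who does not know the prior can attain the exact leading term in every regime.

The results concern fixed game size and give no rate for the error terms. Step 1 of Algorithm 1, as written, has size exponential in $T$, and the efficient policy of Remark 3 is only shown to attain the correct order. Quantitative bounds for large games, and the equilibrium value under noisy payoff observations, are not addressed here.
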